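# A Short Proof of Extensionality for Stratified Higher-Order Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rondogiannis and Symeonidou (2017) studied the well-founded model of the ground instantiation of a simply typed higher-order logic program whose clause heads have distinct variables as arguments. They proved, by three nested inductions, that this model is extensional when the program is stratified. We give a short proof of the same theorem. A minimal counterexample argument shows that predicates which agree on all ground arguments can replace each other in any atom, and extensionality follows by a few lines of induction on types. We also show that the theorem fails for locally stratified programs, a case left open in their paper.

## 1 Introduction

A semantics for higher-order logic programs is *extensional* if the behaviour of a predicate as an argument depends only on the relation that it defines. Wadge (1991) and Bezem (1999; 2001) identified syntactic restrictions that guarantee this for programs without negation.

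Two lines of work extend their results to negation. The first interprets predicates as functions from the outset, so that extensionality is built in (Charalambidis et al. 2018; 2026; Bogaerts et al. 2024). The second follows Bezem: one computes a model of the ground instantiation, and must then prove that it is extensional. Rondogiannis and Symeonidou (2018) did this for the infinite-valued semantics. For the well-founded semantics, they showed that extensionality fails in general but holds for stratified programs (Rondogiannis and Symeonidou 2017, Theorem 2).

The last theorem is our subject. Its original proof is the only one we know. It runs an induction on fixed-point iterations, inside an induction on strata, inside an induction on types. It carries separate invariants for true and false atoms, and its innermost step has five cases. This paper makes two contributions:

- We prove the theorem, for the same language and the same notion of stratification, without nested inductions. The main step is one minimal counterexample argument with two cases, in which no induction on types is involved.
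- We give a six-clause program whose ground instantiation is locally stratified and whose well-founded model is two-valued but not extensional. This answers the question at the end of Section 7 of Rondogiannis and Symeonidou (2017).

Section 2 explains the idea and its origins. Sections 3 and 4 fix the language and its semantics. Section 5 presents the main theorem and Section 6 the counterexample. Complete proofs are in the appendices.

## 2 An Intuitive Overview of the Proof

Bezem's extensional equality $\cong$ relates two predicates when they give related results on *related* arguments. It is not known to be reflexive until the theorem has been proved. Consequently, whenever a clause calls one of its own parameters, the original proof needs reflexivity at smaller types. This is what ties its three inductions together.

We work instead with the relation $S\equiv T$, which says that $S$ and $T$ give the same results on *identical* arguments. It is obviously an equivalence relation. Suppose that replacing some occurrences of $S$ by $T$ turns a true atom into a false one. An occurrence at the head of the atom is harmless, by the very definition of $\equiv$. If the occurrences all lie in the arguments, then the same program clause applies to both atoms, and the discrepancy passes to a body literal. That literal has a shorter derivation or belongs to a lower stratum, so the descent cannot continue forever.

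The resulting replacement lemma is an analogue of Milner's context lemma for typed λ-calculi (Milner 1977), and the separate treatment of the head occurrence is borrowed from the standard proofs of that lemma. Using one clause for both atoms is the purpose of Wadge's and Bezem's restriction on heads, and this step also occurs in the original proof. Our contribution is to combine these ideas so that negation costs one extra case and the induction on types is separated from the program.

## 3 The Syntax of $\mathcal H$

We use the language $\mathcal H$ of Rondogiannis and Symeonidou (2017).

**Definition 1.** *Predicate types* $\pi$ and *argument types* $\rho$ are given by
$$\pi ::= o \mid \rho\to\pi, \qquad \rho ::= \iota \mid \pi .$$
Terms of type $\iota$ are built from individual variables, individual constants and function symbols, as in first-order logic. Terms of predicate type are built from predicate variables and predicate constants by well-typed application. An *atom* is a term of type $o$. A *literal* is an atom $A$, a negated atom ${\sim}A$, or an equality $E\approx E'$ between terms of type $\iota$.

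**Definition 2.** A *program* $\mathsf P$ is a finite set of clauses
$$p\,V_1\cdots V_n\leftarrow L_1,\dots,L_m ,$$
where the head is an atom, $p$ is a predicate constant, the $V_i$ are distinct variables, and the $L_j$ are literals. The body may contain further variables of any argument type.

All terms below are formed from variables and the symbols of $\mathsf P$. We write $U_\rho$ for the set of ground terms of type $\rho$. A ground term of predicate type always starts with a predicate constant.

The *ground instantiation* $\mathsf{Gr(P)}$ consists of all clauses obtained from those of $\mathsf P$ by substituting ground terms of the right types for the variables. It is a possibly infinite propositional program over $U_o$. A ground equality is read as *true* if its two sides are identical, and as *false* otherwise.

## 4 The Semantics of $\mathcal H$

The *well-founded model* $\mathcal M_{\mathsf P}$ assigns to each ground literal $L$ its value $v(L)\in\{\mathit{false},0,\mathit{true}\}$ in the well-founded model of $\mathsf{Gr(P)}$ (Van Gelder et al. 1991).

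**Definition 3.** The relations $\cong_\rho$ on $U_\rho$ are defined as follows:

1. $E\cong_\iota E'$ iff $E=E'$;
2. $E\cong_o E'$ iff $v(E)=v(E')$;
3. $E\cong_{\rho\to\pi}E'$ iff $E\,F\cong_\pi E'\,F'$ whenever $F\cong_\rho F'$.

The model $\mathcal M_{\mathsf P}$ is *extensional* if every $\cong_\rho$ is reflexive.

The original definition also places ground equalities and negated atoms in the domain of $\cong_o$. This makes no difference, since they are trivially related to themselves and cannot occur as arguments.

**Definition 4.** A *local stratification* of a propositional program is a map $\mathit{str}$ from atoms to countable ordinals such that $\mathit{str}(B)\le\mathit{str}(A)$ whenever $B$ occurs in the body of a clause with head $A$, with strict inequality if the occurrence is negated. We call $\mathsf P$ *locally stratified* if $\mathsf{Gr(P)}$ has a local stratification.

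## 5 Extensionality of Stratified Programs

Say that an atom *may call* a predicate constant $q$ of $\mathsf P$ in either of two situations: it starts with $q$, or it starts with a variable of type $\pi$ and $q$ has a type $\rho_1\to\cdots\to\rho_k\to\pi$ with $k\ge 0$. The next definition restates that of Rondogiannis and Symeonidou (2017).

**Definition 5.** $\mathsf P$ is *stratified* if its predicate constants can be assigned natural numbers $\mathit{str}(p)$ with the following property. If an atom in the body of a clause for $p$ may call $q$, then $\mathit{str}(q)\le\mathit{str}(p)$, with strict inequality if that atom is negated.

Given a stratified program, assign to each ground atom the stratum of the constant with which it starts. Every ground instance of a body atom starts with a constant that the atom may call. Hence, as Rondogiannis and Symeonidou observed, $\mathit{str}$ is a local stratification of $\mathsf{Gr(P)}$.

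**Definition 6.** For ground terms $S,T$ of type $\rho_1\to\cdots\to\rho_n\to o$, where $n\ge0$, write $S\equiv T$ if
$$v(S\,G_1\cdots G_n)=v(T\,G_1\cdots G_n)\quad\text{for all } G_1\in U_{\rho_1},\dots,G_n\in U_{\rho_n}.$$
On $U_\iota$, let $\equiv$ be identity.

If an expression $C$ contains no variable other than $X$, we write $C[S]$ for the result of substituting $S$ for every occurrence of $X$.

**Lemma 1 (Replacement).** *Let $\mathsf P$ be stratified, let $S\equiv T$ be ground terms of a predicate type $\pi$, and let $C$ be an atom with no variable other than $X:\pi$. Then $v(C[S])=v(C[T])$.*

**Theorem 1.** *If $\mathsf P$ is stratified, then $\cong_\rho$ coincides with $\equiv$ on $U_\rho$ for every argument type $\rho$. In particular, $\mathcal M_{\mathsf P}$ is extensional.*

The lemma is proved in Appendix A and the theorem in Appendix B.

## 6 The Limits of Local Stratification

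Beyond local stratification, the proof of Lemma 1 needs just one fact: changing the arguments of a predicate constant does not change the stratum of the atom. This requirement cannot simply be dropped.

**Example 1.** Put $\beta=o\to o\to o$ and $\kappa=\beta\to o$. Take constants $\mathtt a,\mathtt b:\beta$, $\ \mathtt n:o\to o$, $\ \mathtt s,\mathtt t:\kappa\to\kappa$ and $\mathtt f:(\kappa\to\kappa)\to\kappa$, with the clauses

```
a U V ← U
b U V ← V
n U   ← ∼U
s R Z ← Z (n (R b)) (R b)
t R Z ← Z (R a) (n (R a))
f Q Z ← Q (f Q) Z
```

Here `a` and `b` are Church's selectors, so a term of type $\kappa$ encodes a pair of truth values. The predicate `s` maps $(x,y)$ to $(\neg y,y)$, the predicate `t` maps it to $(x,\neg x)$, and `f` forms a fixed point. The only pairs that this program can name are $(\mathit{true},\mathit{false})$ and $(\mathit{false},\mathit{true})$. Both `s` and `t` fix each of these pairs, so they are extensionally equal. However, `f s` is the first pair and `f t` is the second. □

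**Theorem 2.** *The program of Example 1 is locally stratified, and its well-founded model is two-valued but not extensional.*

The proof is in Appendix C. In the counterexample of Rondogiannis and Symeonidou (2017), extensionality fails because a cycle through negation produces the value $0$. Theorem 2 shows that it can also fail when there is no such cycle and every atom is true or false.

## Appendix A: Proof of Lemma 1

We need one classical fact about propositional programs: the well-founded model of a locally stratified program is total and stable (Van Gelder et al. 1991), and therefore well-supported in the sense of Fages (1994). We include the argument for completeness.

**Proposition 1.** *The well-founded model of a possibly infinite, locally stratified propositional program $G$ is a two-valued model of $G$. Its true atoms can be given ranks in $\mathbb N$ so that each true atom heads a clause with a true body whose unnegated atoms have smaller rank.*

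*Proof.* For a set $I$ of atoms, obtain $G^I$ by deleting the clauses that contain some ${\sim}B$ with $B\in I$ and erasing the remaining negated atoms. Let $\Gamma(I)$ be the least model of $G^I$. By the alternating fixpoint characterization of the well-founded model (Van Gelder 1993), its set $M$ of true atoms and its set $N$ of non-false atoms satisfy $M=\Gamma(N)$ and $N=\Gamma(M)$.

If $M$ and $N$ agree below stratum $\alpha$, then $G^M$ and $G^N$ have the same clauses with heads of stratum at most $\alpha$. Only these clauses can occur in a derivation of an atom of stratum $\alpha$, so $M$ and $N$ agree on stratum $\alpha$. By induction, $M=N=\Gamma(M)$. Thus the model is two-valued and satisfies $G$. Take as the rank of a true atom the least height of a derivation of it in $G^M$. □

**Lemma 1.** *Let $\mathsf P$ be stratified, let $S\equiv T$ be ground terms of a predicate type $\pi$, and let $C$ be an atom with no variable other than $X:\pi$. Then $v(C[S])=v(C[T])$.*

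*Proof.* Apply Proposition 1 to $\mathsf{Gr(P)}$, with the strata of Section 5. Call a triple $(C,S,T)$ as in the statement a *conflict* if $C[S]$ is true and $C[T]$ is false. Since $v$ is two-valued and $\equiv$ is symmetric, it suffices to show that there is no conflict. Suppose otherwise, and choose one for which
$$\bigl(\mathit{str}(C[S]),\ \mathit{rank}(C[S])\bigr)$$
is lexicographically least.

We may assume that $C$ starts with a predicate constant. Indeed, if $C=X\,F_1\cdots F_k$, replace it by $C'=S\,F_1\cdots F_k$. Then $C'[S]$ is the same atom as $C[S]$. Moreover, $C'[T]=S\,F_1[T]\cdots F_k[T]$ has the same value as $C[T]=T\,F_1[T]\cdots F_k[T]$, because $S\equiv T$. So let $C=p\,E_1\cdots E_n$. Then
$$\mathit{str}(C[S])=\mathit{str}(p)=\mathit{str}(C[T]). \tag{1}$$

The true atom $C[S]$ heads a ground clause with a true body whose unnegated atoms have smaller rank. This is the instance of a program clause $p\,V_1\cdots V_n\leftarrow L_1,\dots,L_m$ under a ground substitution $\theta$. Obtain $K_j$ from $L_j$ by simultaneously replacing each $V_i$ by $E_i$ and every other variable $Y$ by $\theta(Y)$. This is well defined because the $V_i$ are distinct. Both
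$$C[S]\leftarrow K_1[S],\dots,K_m[S]\qquad\text{and}\qquad C[T]\leftarrow K_1[T],\dots,K_m[T]$$
belong to $\mathsf{Gr(P)}$, and the first is the ground clause just chosen.

Since $C[T]$ is false, some $K_j[T]$ is false, whereas $K_j[S]$ is true. The literal $K_j$ is not an equality, because terms of type $\iota$ cannot contain $X$. Two cases remain.

1. *$K_j$ is an atom $B$.* Then $(B,S,T)$ is a conflict with $\mathit{str}(B[S])\le\mathit{str}(C[S])$ and $\mathit{rank}(B[S])<\mathit{rank}(C[S])$.
2. *$K_j$ is ${\sim}B$.* Then $(B,T,S)$ is a conflict, and $\mathit{str}(B[T])<\mathit{str}(C[T])=\mathit{str}(C[S])$ by (1).

Both cases contradict minimality. □

## Appendix B: Proof of Theorem 1

**Theorem 1.** *If $\mathsf P$ is stratified, then $\cong_\rho$ coincides with $\equiv$ on $U_\rho$ for every argument type $\rho$. In particular, $\mathcal M_{\mathsf P}$ is extensional.*

*Proof.* We use induction on the type. At $\iota$ and $o$ the two definitions are the same. At $\rho\to\pi$, the induction hypothesis shows that $E\cong E'$ is equivalent to
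$$E\,F\equiv E'\,F'\quad\text{whenever } F\equiv F'. \tag{2}$$
If (2) holds, taking $F'=F$ gives $E\equiv E'$. Conversely, let $E\equiv E'$ and $F\equiv F'$. For every sequence $\vec G$ of ground arguments that makes $E\,F\,\vec G$ an atom,
$$v(E\,F\,\vec G)=v(E\,F'\,\vec G)=v(E'\,F'\,\vec G).$$
The first equality is trivial if $\rho=\iota$, and otherwise is Lemma 1 with $C=E\,X\,\vec G$. The second holds because $E\equiv E'$. This proves (2) and completes the induction. Since $\equiv$ is reflexive, so is every $\cong_\rho$. □

## Appendix C: Proof of Theorem 2

**Theorem 2.** *The program of Example 1 is locally stratified, and its well-founded model is two-valued but not extensional.*

*Proof.* Inspection of the types gives $U_\beta=\{\mathtt a,\mathtt b\}$ and $U_{\kappa\to\kappa}=\{\mathtt s,\mathtt t\}$. The set $U_\kappa$ is generated from $\mathtt{f\,s}$ and $\mathtt{f\,t}$ by applying $\mathtt s$ and $\mathtt t$. The ground atoms have the forms $R\,Z$ (with $R\in U_\kappa$ and $Z\in U_\beta$), $\mathtt a\,U\,V$, $\mathtt b\,U\,V$ and $\mathtt n\,U$.

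Each ground atom heads exactly one ground clause, and the body of that clause is one literal. Following these clauses from an atom $A$ gives an infinite path. Let $d(A)\le\infty$ be the number of negations on it. For $R\in U_\kappa$, the clauses give
$$\begin{aligned}
d(\mathtt s\,R\,\mathtt a)&=d(R\,\mathtt b)+1, & d(\mathtt s\,R\,\mathtt b)&=d(R\,\mathtt b),\\
d(\mathtt t\,R\,\mathtt a)&=d(R\,\mathtt a), & d(\mathtt t\,R\,\mathtt b)&=d(R\,\mathtt a)+1 .
\end{aligned}\tag{3}$$
The paths from $\mathtt{f\,s\,b}$ and $\mathtt{f\,t\,a}$ return to their starting atoms without meeting a negation. Using (3) and the clause for $\mathtt f$, we obtain
$$d(\mathtt{f\,s\,b})=d(\mathtt{f\,t\,a})=0,\qquad d(\mathtt{f\,s\,a})=d(\mathtt{f\,t\,b})=1. \tag{4}$$
By induction on $R$, the numbers $d(R\,\mathtt a)$ and $d(R\,\mathtt b)$ are finite and differ by one. Every other ground atom leads in one step to a proper subterm, so $d$ is finite everywhere. It is therefore a local stratification.

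By Proposition 1, $v$ is two-valued, and each atom has the value of the body of its only clause. An atom with $d(A)=0$ is false, since otherwise the ranks along its path would decrease forever. Hence $A$ is true exactly when $d(A)$ is odd. Since $d(R\,\mathtt a)$ and $d(R\,\mathtt b)$ have opposite parities, (3) yields
$$v(\mathtt s\,R\,Z)=v(R\,Z)=v(\mathtt t\,R\,Z)\qquad\text{for all }R\in U_\kappa,\ Z\in U_\beta .$$

If $R\cong R'$ and $Z\cong Z'$, it follows that $v(\mathtt s\,R\,Z)=v(R\,Z)=v(R'\,Z')=v(\mathtt t\,R'\,Z')$. Thus $\mathtt s\cong\mathtt t$. Also $\mathtt a\cong\mathtt a$, because $v(\mathtt a\,U\,V)=v(U)$. So $\mathtt f\cong\mathtt f$ would imply $v(\mathtt{f\,s\,a})=v(\mathtt{f\,t\,a})$. By (4), the first of these atoms is true and the second is false. Hence $\mathtt f\not\cong\mathtt f$. □
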